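\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{Ass}{Assumption}

\begin{document}

\title{Non-Convex Biased Over-the-Air Federated Learning: A Short Proof of the Bias--Variance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air (OTA) federated learning (FL) uses the wireless channel itself to add up local gradients. When path losses differ across devices, accepting a bias in this sum can reduce its variance. Abrar and Michelusi quantified this trade-off with a finite-time stationarity bound for smooth non-convex objectives. Their proof imports a variance lemma, establishes convergence for a reweighted objective, and then transfers the result to the true objective. We give a shorter, self-contained proof that needs none of these three stages. One identity writes the received gradient as the true gradient, a bias, and a list of orthogonal errors, whose mean squares give the variance terms of the bound one by one. Substituting it into the smoothness inequality leaves a difference of two squares, familiar from the analysis of biased stochastic gradient descent (SGD), and the theorem follows. Under the same assumptions and step sizes, the resulting bound is at most half of the original one. A two-device example shows that none of its three coefficients can be lowered.
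\end{abstract}

\section{Introduction}
In federated learning (FL), $N$ devices train a common model with the help of a parameter server (PS) while their data stay local \cite{FedAvg}. The learning task is
\begin{align}
\min_{\mathbf w\in\mathbb R^d} F(\mathbf w),\qquad
F(\mathbf w)\triangleq\frac1N\sum_{m\in[N]}f_m(\mathbf w),
\tag{P}\label{eq:P}
\end{align}
where $f_m$ is the loss on the data of device $m$. In over-the-air (OTA) FL, the devices send their gradients simultaneously over a multiple-access channel (MAC), and the PS takes a step along the noisy sum it receives. A device in a deep fade cannot afford to invert its channel and skips the round \cite{Zhu}. With unequal path losses, the devices therefore carry unequal average weights, and the update is biased.

The effect of aggregation bias on OTA-FL has been analyzed under the Polyak--\L{}ojasiewicz condition \cite{Cao} and under strong convexity \cite{AM24}, while \cite{Xiang} changes the algorithm in order to remove the bias. For smooth non-convex objectives, Abrar and Michelusi \cite[Theorem~1]{AM25} bound the average squared gradient norm by an initialization term, a variance term, and a bias term. Their argument has the same form as the objective-inconsistency analysis of \cite{Wang}: convergence is first proved for a reweighted objective and then carried over to $F$. The variance of the gradient estimate is taken from a separate result \cite[Lemma~1]{AMJ}. A second route is available through the general theory of biased SGD of Ajalloeian and Stich \cite[Lemmas~2 and~3]{AS}. It works with $F$ directly, but takes bounds on the bias and the variance as hypotheses, so these must still be established beforehand.

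In this paper, we obtain the whole theorem, variance bound included, from one expansion of the received gradient. We assign one error term to each random draw of a round, in such a way that the term is centered given the earlier draws. This single property removes every cross term involving an error from the smoothness inequality. The other ingredients are known. Summing the smoothness inequality before taking expectations is as in Ghadimi and Lan \cite{GL}. The Cauchy--Schwarz estimate of the bias is that of \cite{Wang,AM25}. The difference of squares that absorbs the bias, and that accounts for the improved constants, is the device behind \cite[Lemma~2]{AS}. No result of these papers is invoked in the proof.

\textit{Notation}: We write $[N]=\{1,\dots,N\}$, and sums over $m$ run over $[N]$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Random vectors $\mathbf u,\mathbf v$ are called \emph{orthogonal} if $\mathbb E\langle\mathbf u,\mathbf v\rangle=0$.

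\section{System Model and Over-the-Air FL}
We work in the setting of \cite{AM25}. The function $f_m$ is the average of a loss $\phi(\cdot,\boldsymbol\xi)$ over the points $\boldsymbol\xi$ of a finite dataset $\mathcal D_m$. Training starts from a fixed $\mathbf w_0$. In round $t$, device $m$ receives $\mathbf w_t$, draws a mini-batch from $\mathcal D_m$, and averages $\nabla\phi(\mathbf w_t,\cdot)$ over it to obtain $\boldsymbol g_{m,t}$.

\subsection{Transmission over the fading MAC}
The uplink channel of device $m$ is $h_{m,t}\sim\mathcal{CN}(0,\Lambda_m)$. The device has a pre-scaler $\gamma_m>0$ and an energy budget $E_s$ per sample. It sends $\chi_{m,t}\gamma_m\boldsymbol g_{m,t}/h_{m,t}$, where
\begin{align*}
\chi_{m,t}\triangleq\mathbf 1\Big\{|h_{m,t}|\ge \frac{G_{\max}\gamma_m}{\sqrt{dE_s}}\Big\}
\end{align*}
and $G_{\max}$ is the gradient bound of Assumption~\ref{as:G}. The PS divides the superposed signal by a post-scaler $\alpha>0$ and obtains
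\begin{align}
\hat{\boldsymbol g}_t=\sum_m c_{m,t}\,\boldsymbol g_{m,t}+\frac{\mathbf z_t}{\alpha},
\qquad c_{m,t}\triangleq\frac{\gamma_m\chi_{m,t}}{\alpha}.
\label{eq:estimate}
\end{align}
Of the receiver noise $\mathbf z_t\in\mathbb R^d$ we use only that
\begin{align}
\mathbb E[\mathbf z_t]=\mathbf 0,\qquad \mathbb E\|\mathbf z_t\|^2\le dN_0 .
\label{eq:noise}
\end{align}
In \cite{AM25} the noise is $\mathcal{CN}(\mathbf 0,N_0\mathbf I)$ and the model is real. Condition \eqref{eq:noise} covers both the real part of that noise and real noise with covariance $N_0\mathbf I$.

The channels and the noise of round $t$ are independent of $\mathbf w_t$. Given $\mathbf w_t$, the $N$ mini-batches, the $N$ channels, and the noise are mutually independent.\footnote{Part of this convention is implicit in \cite{AM25}, whose variance bound relies on it. For instance, $N$ identical mini-batch errors of variance $\sigma^2$ have an average of variance $\sigma^2$, whereas that bound charges $\sigma^2/N$.}

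\subsection{Biased model updates}
The PS sets
\begin{align}
\mathbf w_{t+1}=\mathbf w_t-\eta\,\hat{\boldsymbol g}_t .
\label{eq:update}
\end{align}
The post-scaler is $\alpha=\sum_m\gamma_m\mathbb E[\chi_{m,t}]$, where $\mathbb E[\chi_{m,t}]=\exp\{-\gamma_m^2G_{\max}^2/(d\Lambda_mE_s)\}$. The \emph{participation levels} thus satisfy
\begin{align}
p_m\triangleq\mathbb E[c_{m,t}],\qquad \sum_m p_m=1 .
\label{eq:p}
\end{align}
The analysis in \cite{AM25} views \eqref{eq:update} as SGD on the reweighted objective $\tilde F=\sum_m p_mf_m$. Our proof follows the values of $F$ alone.

\section{Convergence Analysis and Pre-scaler Design}
As in \cite{AM25}, stationarity after $T$ rounds is measured by
\begin{align*}
\Psi_T\triangleq\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\mathbf w_t)\|^2 ,
\end{align*}
under the same four assumptions.

\begin{Ass}\label{as:L}
Every $f_m$ has an $L$-Lipschitz gradient and satisfies $f_m\ge f_m^{\inf}$ for some real number $f_m^{\inf}$.
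\end{Ass}
\begin{Ass}\label{as:G}
For all $\mathbf w$ and all data points $\boldsymbol\xi$, $\|\nabla\phi(\mathbf w,\boldsymbol\xi)\|\le G_{\max}$. In particular, $\|\boldsymbol g_{m,t}\|\le G_{\max}$.
\end{Ass}
\begin{Ass}\label{as:sigma}
For all $m$ and $t$, $\mathbb E[\boldsymbol g_{m,t}\mid\mathbf w_t]=\nabla f_m(\mathbf w_t)$ and $\mathbb E[\|\boldsymbol g_{m,t}-\nabla f_m(\mathbf w_t)\|^2\mid\mathbf w_t]\le\sigma_m^2$.
\end{Ass}
\begin{Ass}\label{as:kappa}
For all $\mathbf w$, $\sum_m\|\nabla f_m(\mathbf w)-\nabla F(\mathbf w)\|^2\le N\kappa^2$.
\end{Ass}

By Assumption~\ref{as:L}, $\nabla F$ is $L$-Lipschitz. Integrating it along a segment gives the usual smoothness inequality
\begin{align}
F(\mathbf w+\mathbf v)\le F(\mathbf w)+\langle\nabla F(\mathbf w),\mathbf v\rangle+\tfrac L2\|\mathbf v\|^2 .
\label{eq:smooth}
\end{align}

\subsection{Main Convergence Result}
In the statement below, \eqref{eq:original} is \cite[Theorem~1]{AM25}, and \eqref{eq:main} is the stronger form that the proof delivers.

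\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:L}--\ref{as:kappa} hold and $0<\eta\le1/L$. Define $\Delta\triangleq F(\mathbf w_0)-\inf F$ and
\begin{align*}
\beta&\triangleq N\kappa^2\sum_m\Big(p_m-\frac1N\Big)^2,\\
\zeta&\triangleq\underbrace{\sum_m p_m^2\sigma_m^2}_{\text{mini-batches}}
+\underbrace{G_{\max}^2\sum_m\Big(\frac{p_m\gamma_m}{\alpha}-p_m^2\Big)}_{\text{channels}}
+\underbrace{\frac{dN_0}{\alpha^2}}_{\text{noise}} .
\end{align*}
Then, for every $T\ge1$,
\begin{align}
\Psi_T\le\frac{2\Delta}{\eta T}+\eta L\zeta+\beta .
\label{eq:main}
\end{align}
In particular,
\begin{align}
\Psi_T\le\frac{4\max_{m}\big(f_m(\mathbf w_0)-f_m^{\inf}\big)}{\eta T}+2\eta L\zeta+2\beta .
\label{eq:original}
\end{align}
\end{theorem}
\noindent The Appendix contains the complete proof.

The three parts of $\zeta$ correspond to the three groups of errors in the expansion \eqref{eq:expand}, on which the proof rests. Compared with \cite{AM25}, there is no convergence analysis for $\tilde F$, no splitting of $\|\nabla F\|^2$ into two sums that are bounded separately and recombined, and no outside lemma.

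Inequality \eqref{eq:main} can also be assembled from \cite[Lemma~3]{AS}, \cite[Lemma~1]{AMJ}, and the bias estimate of \cite{AM25}, so we claim no credit for the factor of two. The saving over that route is narrower and lies in its probabilistic part. There, one computes the conditional mean of $\hat{\boldsymbol g}_t$, proves a lemma on its conditional variance, and feeds both into a conditional descent lemma. Here, one orthogonality observation handles the linear and the quadratic term of \eqref{eq:smooth} together. The only variance left to compute is that of the two-valued scalar $c_{m,t}$.

\subsection{Consequences for pre-scaler design}
The pre-scalers in \cite{AM25} are chosen to minimize $2\eta L\zeta+2\beta$. The design-dependent part of \eqref{eq:main} is exactly half of this objective, so the optimization method of \cite{AM25} applies unchanged.

The proof also never compares the participation levels of different rounds. Suppose that the gains $\Lambda_m$ and the pre-scalers $\gamma_m$ follow a deterministic schedule, with $\alpha$ recomputed in each round so that \eqref{eq:p} holds. Then \eqref{eq:round} is valid with the values $\zeta_t,\beta_t$ of round $t$, and hence
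\begin{align*}
\Psi_T\le\frac{2\Delta}{\eta T}+\frac1T\sum_{t=0}^{T-1}(\eta L\zeta_t+\beta_t).
\end{align*}
This bound can be minimized round by round. It does not follow by telescoping $\tilde F$, which would now change with $t$.

\section{Tightness Example}
We now check that the short argument loses nothing in the coefficients. This section is not needed for Theorem~\ref{thm:main}.

Take $d=1$, $N=2$, $\eta=L=1$, and $G_{\max}=4$. Let $\phi(w,\xi)=H(w-\xi)$, where $H$ is the Huber function given by $H(0)=0$ and $H'(u)=\max\{-4,\min\{u,4\}\}$. For $\kappa,s\in(0,1]$, let $\mathcal D_1=\{\kappa\pm s\}$ and $\mathcal D_2=\{-\kappa\pm s\}$, and let each mini-batch be one uniformly drawn point $\xi_{m,t}$. Since $H\ge0$ and $H'$ is $1$-Lipschitz and bounded by $4$, Assumptions~\ref{as:L}--\ref{as:kappa} hold with $\sigma_1=\sigma_2=s$. The function $F$ is convex with $F'(w)=w$ on $[-2,2]$. For $|w_0|\le1$ we therefore have $\Delta=w_0^2/2$.

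Choose $(\gamma_1,\gamma_2)=(\frac34,\frac14)$, fix $T$, and let $\Lambda_1,\Lambda_2\to\infty$ and $N_0\to0$. Then $\alpha\to1$ and $p_m\to\gamma_m$, so the three terms of \eqref{eq:main} tend to
\begin{align*}
\frac{w_0^2}{T},\qquad \frac{5s^2}{8},\qquad \frac{\kappa^2}{4}.
\end{align*}
With probability tending to one, both devices transmit in all $T$ rounds. By continuity, the iterates converge in probability to those of the noiseless recursion, namely
\begin{align*}
w_{t+1}=\tfrac34\xi_{1,t}+\tfrac14\xi_{2,t}\in[-2,2].
\end{align*}
This variable has mean $\kappa/2$ and variance $5s^2/8$. Because $F'$ is bounded and continuous,
\begin{align*}
\Psi_T\to\frac{w_0^2}{T}+\Big(1-\frac1T\Big)\Big(\frac{5s^2}{8}+\frac{\kappa^2}{4}\Big).
\end{align*}
Finally, set one of $w_0,s,\kappa$ equal to $1$, send the other two to $0$, and take $T$ large. This isolates each term in turn. Hence none of the three coefficients in \eqref{eq:main} can be replaced by a smaller absolute constant, even if the other two are enlarged.

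\section{Conclusion}
We have reproved the non-convex stationarity bound of Abrar and Michelusi by substituting one orthogonal expansion of the received gradient into the smoothness inequality of the global objective. The argument covers the full range of step sizes and includes the variance estimate. It yields the best possible absolute coefficients and leaves the associated pre-scaler design problem intact.

\appendix
\noindent\textit{Proof of Theorem~\ref{thm:main}:}

Fix a round $t$, evaluate all gradients at $\mathbf w_t$, and put
\begin{align*}
\mathbf a_t\triangleq\nabla F,\qquad
\mathbf b_t\triangleq\sum_m\Big(p_m-\frac1N\Big)(\nabla f_m-\nabla F).
\end{align*}
Cauchy--Schwarz and Assumption~\ref{as:kappa} give $\|\mathbf b_t\|^2\le\beta$. Since $\sum_mp_m=1$, we have $\mathbf a_t+\mathbf b_t=\sum_mp_m\nabla f_m$, so \eqref{eq:estimate} reads
\begin{align}
\hat{\boldsymbol g}_t=\mathbf a_t+\mathbf b_t
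&+\sum_m p_m(\boldsymbol g_{m,t}-\nabla f_m)\nonumber\\
&+\sum_m(c_{m,t}-p_m)\,\boldsymbol g_{m,t}+\frac{\mathbf z_t}{\alpha}.
\label{eq:expand}
\end{align}

Starting from $\mathbf w_t$, reveal the $N$ mini-batches, the $N$ channels, and the noise one at a time, in this order. Each draw determines the next of the $2N+1$ error terms in \eqref{eq:expand}. By independence, that term has zero mean given everything revealed before it. It is therefore orthogonal to every term on its left, including $\mathbf a_t$ and $\mathbf b_t$. (The expectations exist because all terms but the noise are bounded.)

Since $c_{m,t}^2=(\gamma_m/\alpha)c_{m,t}$, the variance of $c_{m,t}$ is $p_m\gamma_m/\alpha-p_m^2$. By Assumptions~\ref{as:G} and~\ref{as:sigma} and by \eqref{eq:noise}, the mean square of each error term is thus at most the corresponding summand of $\zeta$.

Now substitute \eqref{eq:expand} into $Q_t\triangleq2\langle\mathbf a_t,\hat{\boldsymbol g}_t\rangle-\eta L\|\hat{\boldsymbol g}_t\|^2$. Orthogonality and $\eta L\le1$ give
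\begin{align}
\mathbb E[Q_t]
&\ge\mathbb E\big[2\langle\mathbf a_t,\mathbf a_t+\mathbf b_t\rangle-\|\mathbf a_t+\mathbf b_t\|^2\big]-\eta L\zeta\nonumber\\
&=\mathbb E\big[\|\mathbf a_t\|^2-\|\mathbf b_t\|^2\big]-\eta L\zeta\nonumber\\
&\ge\mathbb E\|\nabla F(\mathbf w_t)\|^2-\beta-\eta L\zeta .
\label{eq:round}
\end{align}
On the other hand, \eqref{eq:smooth} with $\mathbf v=-\eta\hat{\boldsymbol g}_t$ says that $\frac\eta2Q_t\le F(\mathbf w_t)-F(\mathbf w_{t+1})$. Hence $\sum_{t=0}^{T-1}Q_t\le2\Delta/\eta$ on every sample path, and averaging \eqref{eq:round} over $t$ proves \eqref{eq:main}. Finally, $\Delta\le\frac1N\sum_m(f_m(\mathbf w_0)-f_m^{\inf})\le\max_m(f_m(\mathbf w_0)-f_m^{\inf})$, so doubling the nonnegative right-hand side of \eqref{eq:main} gives \eqref{eq:original}.\hfill$\blacksquare$

\end{document}
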